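# Order statistics that are exactly tied in stochastic precedence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Nanda (2021) showed that order statistics from two independent samples are asymptotically tied in stochastic precedence when the parent distributions agree near the relevant quantile. We ask how many order statistics from two different continuous distributions can be tied exactly, for every sample size $n$. The answer depends on the arithmetic of the quantile level $\gamma$. If $\gamma$ is irrational with irrationality exponent $\mu$, then all ranks within $n/\log^\beta(n+1)$ of $n\gamma$ can be tied when $\beta>\max\{\mu,4\}$, and cannot when $\beta<\mu$ or $\beta\le2$. A single sequence of ranks $n\gamma+O(1)$ can be tied if and only if $\gamma$ is a Brjuno number. In the cases where we construct ties, we can also prescribe any pattern of wins, losses and ties, or combine exact ties with dominance in departure-based asymptotic stochastic order.

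## 1. Introduction

Let $X$ and $Y$ be independent continuous random variables. One says that $X$ is smaller than $Y$ in *stochastic precedence order* if $P(X\le Y)\ge1/2$ (Arcones et al., 2002). We call $X$ and $Y$ *tied* when equality holds. Let $X_{k:n}$ and $Y_{k:n}$ be the $k$th smallest observations in two independent samples of size $n$ from continuous cdfs $F_X$ and $F_Y$, and write
$$\pi_{k,n}=P(X_{k:n}\le Y_{k:n}).$$
Ghosh and Nanda (2021, Section 3) compare these order statistics at the ranks $k_n=1+[(n-1)\gamma_n]$, where $\gamma_n=\gamma+O(1/n)$. They prove that $\pi_{k_n,n}\to1/2$ whenever the two quantile functions coincide near $\gamma$. An asymptotic tie therefore says nothing about the rest of the distributions. It is natural to ask whether an *exact* tie for every $n$ forces $F_X=F_Y$ and, if not, how many neighbouring ranks must be added before it does.

To motivate the question, take the standard normal distribution and the $t_4$ distribution. By symmetry, their sample medians are tied for every odd $n$. We shall see that no two different continuous distributions can be tied at ranks $n/2+O(1)$ for all large $n$. At other levels the situation is very different, as the following special case of Theorem 4.1 shows.

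**Proposition 1.1.** *For every continuous cdf $F_X$ there is a continuous cdf $F_Y\ne F_X$ such that $\pi_{k,n}=1/2$ for all $1\le k\le n$ with*
$$\left|k-\frac n{\sqrt2}\right|\le\frac n{\log^5(n+1)}.$$
*No such $F_Y$ exists if the exponent $5$ is replaced by $2$.*

In general, the critical power of the logarithm lies between $\mu$ and $\max\{\mu,4\}$, where $\mu$ is the irrationality exponent of $\gamma$. It is therefore exactly $\mu$ when $\mu\ge4$. We do not determine it when $\mu<4$. For the ranks considered by Ghosh and Nanda, and for windows of width $n^\alpha$ with $\alpha<1$, we obtain a necessary and sufficient condition at every level (Theorem 4.2). This is the condition introduced by Brjuno (1971) for small divisor problems.

The closest earlier result known to us is due to Pollak (1973). He showed that two distributions with finite means coincide if, for each $n$, there is a $k$ with $EX_{k:n}=EY_{k:n}$. The choice of ranks plays no role there. Precedence probabilities lead instead to moments in two variables. Uniqueness sets for such moment problems have been studied by Korevaar and Hellerstein (1968), Hellerstein (1971), Berndtsson (1978) and Kroó (1994), among others.

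A signed measure with vanishing moments is not enough for our purpose. The measure has to come from the region between the diagonal and a monotone curve, so infinitely many nonlinear equations must be solved exactly. We solve them in blocks, by a degree argument modelled on the one that Bondarenko et al. (2013) used for spherical designs. The idea that a smooth oscillating curve can behave, for polynomials, like a thicker set appears in Diederich and Fornæss (1982).

We use the following notation. A *distortion function* is a nondecreasing map of $[0,1]$ into itself that fixes $0$ and $1$. For irrational $\gamma\in(0,1)$, the continued fraction convergents are denoted by $p_s/q_s$. The $q_s$ grow at least geometrically, and
$$\frac1{2q_{s+1}}<|q_s\gamma-p_s|<\frac1{q_{s+1}}.\tag{1.1}$$
A *Brjuno number* is an irrational number with $\sum_s(\log q_{s+1})/q_s<\infty$. The *irrationality exponent* $\mu(\gamma)$ is the supremum of those $\beta$ for which $|\gamma-p/q|\le q^{-\beta}$ holds for infinitely many fractions. Almost every number, and every quadratic irrational, has $\mu=2$ and is a Brjuno number. We put $w(t)=t^\gamma(1-t)^{1-\gamma}$ and write $[\cdot]$ for the floor. The letter $C$ denotes positive constants that may change from line to line.

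Section 2 defines rigid and free windows and expresses $\pi_{k,n}$ as a moment. Section 3 constructs distributions with prescribed precedence probabilities. Section 4 proves the two main theorems, and Section 5 gives applications. Two elementary lemmas are proved in the appendix.

## 2. Rigid and free windows

A *window* is an infinite set $\mathcal R$ of pairs of integers $(k,n)$ with $1\le k\le n$.

**Definition 2.1.** A window $\mathcal R$ is *rigid* if any two continuous cdfs with $\pi_{k,n}=1/2$ for all but finitely many $(k,n)\in\mathcal R$ are equal.

It is *free* if, for every $z\in(0,1)$, there is $\delta>0$ with the following property. Given numbers $\pi^*_{k,n}$ with $|\pi^*_{k,n}-1/2|\le\delta z^n$ on $\mathcal R$, there is a $C^\infty$ distortion function $\phi$, different from the identity and with $\phi'>0$, such that $\pi_{k,n}=\pi^*_{k,n}$ on $\mathcal R$ whenever $F_X$ is continuous and $F_Y=\phi(F_X)$.

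A free window is clearly not rigid. We identify $(k,n)$ with $(i,j)=(k-1,n-k)$ and put $N=i+j=n-1$. Then $k-n\gamma$ and $i-N\gamma$ differ by at most $1$.

Since both cdfs are continuous and nondecreasing, there is a unique $1$-Lipschitz function $g$ on $[0,1]$, with $g(0)=g(1)=0$, such that
$$\frac{F_X-F_Y}2=g\left(\frac{F_X+F_Y}2\right).$$
We call $g$ the *profile* of the pair. It describes the P–P plot in rotated coordinates, and it vanishes identically if and only if $F_X=F_Y$. Define
$$x=t^2-r^2,\qquad y=(1-t)^2-r^2,\qquad E_{ij}(t,r)=x^iy^j,\tag{2.1}$$
$$J_{ij}(g)=\int_0^1\int_0^{g(t)}E_{ij}(t,r)\,dr\,dt.$$

**Lemma 2.2.** *With $\mathrm B$ denoting the beta function,*
$$\pi_{k,n}=\frac12+\frac{2J_{ij}(g)}{\mathrm B(i+1,j+1)^2}.$$
*Moreover, there is a finite signed measure $\sigma_g$ on $(0,1)^2$ that determines $g$ and satisfies $J_{ij}(g)=\int x^iy^j\,d\sigma_g$ for all $i,j\geq0$.*

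*Proof.* Represent the two order statistics as $F_X^{-1}(U)$ and $F_Y^{-1}(V)$, with $U,V$ independent $\mathrm{Beta}(i+1,j+1)$ variables. Write $U=t+r$ and $V=t-r$. The density of $(t,r)$ is $2E_{ij}/\mathrm B(i+1,j+1)^2$ on $|r|<\min\{t,1-t\}$, and it is even in $r$.

Choose $\xi$ with $F_X(\xi)=t+g(t)$ and $F_Y(\xi)=t-g(t)$. If $r<g(t)$, then $F_X^{-1}(U)\le\xi<F_Y^{-1}(V)$. If $r>g(t)$, the order is reversed. Thus $\pi_{k,n}=P(r<g(t))$, which gives the formula.

Let $\Omega=\{(t,r):0<r<|g(t)|\}$, and let $\sigma_g$ be the image of $\operatorname{sgn}(g(t))1_\Omega\,dt\,dr$ under $(t,r)\mapsto(x,y)$. This map is injective for $r>0$, because
$$t=(1+x-y)/2,\qquad r^2=t^2-x.\tag{2.2}$$
Hence $\sigma_g$ has the stated properties. ∎

## 3. Distributions with prescribed precedence probabilities

Let $p/q$ be a reduced fraction and let $L,D\ge1$. Two pairs $(i,j)$ have the same value of $qi-pN$ exactly when they differ by $\nu(p,q-p)$ for an integer $\nu$. We say that a set of pairs is of *type* $(p/q,L,D)$ if $|qi-pN|\le L$ on the set, and $|\nu|\le D$ whenever two of its members differ by $\nu(p,q-p)$.

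For a window $\mathcal R$, let $\mathcal S_m$ consist of its pairs with $N\le2^m$. Consider the following conditions.

**(C1)** $k/n\to\gamma\in(0,1)$ as $n\to\infty$ in $\mathcal R$.

**(C2)** For every large $m$, the set $\mathcal S_m$ is of type $(p/q,L_m,D_m)$, where $p/q$ depends on $m$ and tends to $\gamma$.

**(C3)** There are numbers $\ell_m\in[2^{-m},1/q]$ such that $\sum_m\epsilon_m<\infty$, where
$$\epsilon_m=\ell_m+2^{-m}\left(L_m\,m\log m+D_m\log\frac2{q\ell_m}\right).$$

**Theorem 3.1.** *A window satisfying (C1)–(C3) is free. The profile can be chosen with compact support in $(0,\gamma)$.*

The proof needs three lemmas. The first realizes small linear functionals by smooth graphs.

**Lemma 3.2.** *Let $I$ be a compact interval of length $\ell>0$, let $H>0$, and let $d\geq1$ be an integer. Let $\mathcal Q$ be a linear space of real polynomials $Q(t,r)$ that are odd in $r$ and have degree at most $d$. Put $\|Q\|=\max_{I\times[-H,H]}|Q|$. Suppose that a linear functional $\Lambda$ on $\mathcal Q$ satisfies*
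$$|\Lambda(Q)|\le\frac{\ell\,\|Q\|}{256d^4}.$$
*Then there is a $C^\infty$ function $g$ supported in $I$ such that*
$$\int_IQ(t,g(t))\,dt=\Lambda(Q)\quad\text{for all }Q\in\mathcal Q.$$
*Furthermore, $|g|\le H$ and $|g^{(\nu)}|\le C_\nu H(d^{18}/\ell)^\nu$, where $C_\nu$ depends only on $\nu$.*

*Proof.* By rescaling, assume that $I=[0,1]$ and $H=1$. Put $G=2048d^6$ and consider the nodes $(a/G,b/G)$, $1\le a,b\le G$. Write $Q_{ab}$ for the value of $Q$ at a node. By the Schwartz–Zippel bound, a nonzero $Q$ vanishes at no more than $dG$ nodes. The $(dG+1)$th smallest of the numbers $|Q_{ab}|$ is therefore a positive continuous function on $\{\|Q\|=1\}$. Let $\tau>0$ be its minimum.

Divide each interval $[(a-1)/G,a/G]$ into $G$ equal cells $I_{ab}$. Choose smooth functions $0\le\chi_{ab}\le1$, supported in $I_{ab}$ and equal to $1$ outside a fraction $1/G$ of that cell, with $|\chi_{ab}^{(\nu)}|\le C_\nu G^{3\nu}$. Let $\kappa(s)=\max\{-1,\min\{1,s/\tau\}\}$ and define
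$$g_Q=\sum_{a,b}\frac bG\,\kappa(Q_{ab})\,\chi_{ab}.$$
This function depends continuously on $Q$ and satisfies the required size and derivative bounds.

Let $\|Q\|=1$. By Markov's polynomial inequality, both partial derivatives of $Q$ are bounded by $2d^2$. If $|Q_{ab}|\ge\tau$ and $\chi_{ab}(t)=1$, oddness in $r$ gives
$$Q(t,g_Q(t))\ge|Q_{ab}|-2d^2/G.$$
The remaining values of $t$ have measure at most $(d+1)/G$, and for these $Q(t,g_Q(t))\ge|Q_{ab}|-2$ on $I_{ab}$. Also, $|Q|\ge1/2$ on some square of side $1/(8d^2)$ in $[0,1]^2$, and this square contains at least $G^2/(64d^4)$ nodes. Consequently,
$$\int_0^1Q(t,g_Q(t))\,dt\ge\frac1{G^2}\sum_{a,b}|Q_{ab}|-\frac{6d^2}G\ge\frac1{128d^4}-\frac6{2048d^4}>\Lambda(Q).$$

Fix an inner product on $\mathcal Q$, and define a continuous map $f:\mathcal Q\to\mathcal Q$ by
$$\langle R,f(Q)\rangle=\int_0^1R(t,g_Q(t))\,dt-\Lambda(R),\qquad R\in\mathcal Q.$$
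We have shown that $\langle Q,f(Q)\rangle>0$ on the boundary of the bounded neighbourhood $\{\|Q\|<1\}$ of the origin. By Brouwer degree theory, any such map has a zero (Bondarenko et al., 2013, Theorem A). At a zero $Q$, take $g=g_Q$. ∎

**Lemma 3.3.** *Let $f(\tau)=\sum_{l\in\mathbb Z,\,|l|\le D}a_le^{l\tau}$ and $0<\lambda\le1$. Then $|a_l|\le(25/\lambda)^{2D}\max_{[0,\lambda]}|f|$ for every $l$.*

The proof is in the appendix. Write $e_{ij}(t)=E_{ij}(t,0)$.

**Lemma 3.4.** *Let $K$ be a compact subinterval of $(0,\gamma')$, where $\gamma'<1$. There are constants $C,H_0>0$, depending only on $K$ and $\gamma'$, with the following property. Let $\mathcal S$ be of type $(p/q,L,D)$ with $\gamma'\le p/q\le1$. Let $I\subseteq K$ be a compact interval of length $\ell\le1/q$, and let $0<H\le\min\{\ell,H_0\}$. Then every $P=\sum_{\mathcal S}c_{ij}E_{ij}$ satisfies*
$$|c_{ij}|\min_Ie_{ij}\le\left(\frac{25q}{H^3}\right)^{2L}\left(\frac C{q\ell}\right)^{2D}\max_{I\times[0,H]}|P|.$$

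*Proof.* Put $\alpha=p/q$, and fix $t_0$ in the middle third $[t_1,t_2]$ of $I$. Consider the curve
$$x=t_0^2e^{(1-\alpha)\tau},\qquad y=(1-t_0)^2e^{-\alpha\tau},\qquad0\le\tau\le H^3.$$
By (2.2), it corresponds to
$$t=t_0+O(\tau),\qquad r^2=t_0(1-t_0)(\alpha-t_0)\tau+O(\tau^2).$$
The coefficient of $\tau$ in $r^2$ is bounded below by a positive constant. Hence, if $H_0$ is small, the curve lies in the image of $I\times[0,H]$. Along it,
$$P=\sum_{|l|\le L}A_l(t_0)e^{l\tau/q},\qquad A_l=\sum_{qi-pN=l}c_{ij}e_{ij}.$$
Lemma 3.3 gives $|A_l|\le(25q/H^3)^{2L}\max|P|$ on $[t_1,t_2]$.

Now fix $(i,j)\in\mathcal S$ and let $l=qi-pN$. With $T(t)=2p\log t+2(q-p)\log(1-t)$, we have
$$\frac{A_l(t)}{e_{ij}(t)}=\sum_{|\nu|\le D}a_\nu e^{\nu(T(t)-T(t_1))},\qquad a_0=c_{ij}.$$
Since $T'(t)=2q(\alpha-t)/(t(1-t))$, the values of $T(t)-T(t_1)$ on $[t_1,t_2]$ cover $[0,q\ell/C]$ for some $C\ge1$. A second application of Lemma 3.3 finishes the proof. ∎

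*Proof of Theorem 3.1.* Given $z\in(0,1)$, choose $0<t_-<t_+<\gamma'<\gamma$ with $zw(\gamma)^2<w(t_-)^2$, and put $K=[t_-,t_+]$. By (C1), there is $c>0$ such that
$$(\log e_{ij})'(t)=\frac{2(i-Nt)}{t(1-t)}\ge2cN\qquad(t\in K)\tag{3.1}$$
for all pairs of $\mathcal R$ with $N$ large.

By Lemma 2.2, we must solve $J_{ij}(g)=v_{ij}$, where $v_{ij}=\frac12\mathrm B(i+1,j+1)^2(\pi^*_{k,n}-\frac12)$. Along $\mathcal R$,
$$\mathrm B(i+1,j+1)\le\max_{0\le t\le1}t^i(1-t)^j=(w(\gamma)+o(1))^N,\qquad\min_Ke_{ij}=(w(t_-)^2+o(1))^N.$$
Thus, if $\delta$ is small enough,
$$|v_{ij}|\le\min_Ke_{ij}\quad\text{on }\mathcal R.\tag{3.2}$$

**Step 1: one block of equations.** We claim that there is a constant $C_1$ such that the following holds for all large $m$. If $I\subseteq K$ has length $\ell_m$ and the numbers $\rho_{ij}$ satisfy
$$|\rho_{ij}|\le\exp(-C_12^m\epsilon_m)\min_Ie_{ij}\quad\text{on }\mathcal S_m,\tag{3.3}$$
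then there is a smooth $g_m$, supported in $I$, with $J_{ij}(g_m)=\rho_{ij}$ on $\mathcal S_m$ and
$$|g_m^{(\nu)}|\le C_\nu m^{-m}2^{19m\nu}\qquad(\nu\ge0).\tag{3.4}$$

To see this, take $H=m^{-m}$ and $d=2^{m+1}+1$. The polynomials $\widetilde E_{ij}(t,r)=\int_0^rE_{ij}(t,s)\,ds$, for $(i,j)\in\mathcal S_m$, are odd in $r$ and have degree at most $d$. They are linearly independent, because the map (2.1) has an image with nonempty interior. Define $\Lambda$ on their span by $\Lambda(\widetilde E_{ij})=\rho_{ij}$.

If $Q=\sum c_{ij}\widetilde E_{ij}$, then $|\partial_rQ|\le d^2\|Q\|/H$ by Markov's inequality. Note that $q\le2^m$ and $2^m\epsilon_m\ge m\log m$. Lemma 3.4, applied to $\partial_rQ$, therefore gives
$$|c_{ij}|\min_Ie_{ij}\le\exp(C2^m\epsilon_m)\|Q\|.$$
The number of pairs in $\mathcal S_m$ and the factor $256d^4/\ell_m$ are also at most $\exp(C2^m\epsilon_m)$. So, for $C_1$ large, (3.3) implies the hypothesis of Lemma 3.2. That lemma proves the claim.

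**Step 2: all the equations.** Put $A=(C_1+1)/c$. By (C3), for $m_0$ large we can place intervals $I_{m_0-1},I_{m_0},\dots$ from left to right in $K$, where $I_m$ has length $\ell_m$ and the gap between $I_{m-1}$ and $I_m$ is $A\epsilon_m$. We also take $m_0$ so large that Step 1 applies for $m\ge m_0$, that (3.1) holds for $N>2^{m_0}$, and that the bounds (3.4) with $\nu=1$ sum to less than $1/4$ over $m\ge m_0$.

Choose a nonzero smooth $g_{m_0-1}$ supported in $I_{m_0-1}$, with $|g_{m_0-1}'|<1/4$. For $m\ge m_0$, we apply Step 1 on $I_m$ to the residuals
$$\rho_{ij}=v_{ij}-\sum_{m'<m}J_{ij}(g_{m'}),\qquad(i,j)\in\mathcal S_m.$$
It remains to check (3.3). For $m=m_0$, it consists of finitely many inequalities, which hold once $\delta$ and $g_{m_0-1}$ are small enough.

Let $m>m_0$. The residual vanishes on $\mathcal S_{m-1}$ by construction. For $N>2^{m-1}$, use (3.1), (3.2) and the inequality $0\le E_{ij}(t,r)\le e_{ij}(t)$, valid for $|r|\le\min\{t,1-t\}$. They give
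$$|\rho_{ij}|\le2e_{ij}(\max I_{m-1})\le2\exp(-cA2^m\epsilon_m)\min_{I_m}e_{ij},$$
which implies (3.3).

By (3.4), the sum $g=\sum_mg_m$ is $C^\infty$ and satisfies $|g'|<1/2$. The supports are disjoint, so $g\ne0$ and $J_{ij}(g)=\sum_mJ_{ij}(g_m)$. For each pair of $\mathcal R$, all late partial sums of this series equal $v_{ij}$. Finally, the relation $\phi(t+g(t))=t-g(t)$ defines the required distortion function. ∎

## 4. The role of the quantile level

We now state the main results. For $\beta>0$, let
$$\mathcal R_\beta=\left\{(k,n):1\le k\le n,\ |k-n\gamma|\le\frac n{\log^\beta(n+1)}\right\}.$$

**Theorem 4.1.** *Let $\gamma\in(0,1)$ be irrational. The window $\mathcal R_\beta$ is free if $\beta>\max\{\mu(\gamma),4\}$. It is rigid if $\beta<\mu(\gamma)$ or $\beta\le2$. In particular, some $\mathcal R_\beta$ is free if and only if $\mu(\gamma)<\infty$.*

**Theorem 4.2.** *Let $\gamma\in[0,1]$ and $0<\alpha<1$. Suppose that $k-n\gamma=O(n^\alpha)$ on the window $\mathcal R$, and that $\mathcal R$ contains a pair $(k_n,n)$ for every $n$, with $k_n=n\gamma+O(1)$. Then $\mathcal R$ is free if $\gamma$ is a Brjuno number, and rigid otherwise.*

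The rigidity statements rest on the next three propositions. Throughout, $W=x^\gamma y^{1-\gamma}$.

**Proposition 4.3.** *Let $\gamma\in(0,1)$ be irrational, and suppose that $|\gamma-p/q|\le q^{-\beta}$ for infinitely many fractions. If a finite signed measure $\sigma$ on $(0,1)^2$ satisfies $\int x^iy^j\,d\sigma=0$ for all but finitely many pairs of $\mathcal R_\beta$, then $\sigma=0$.*

*Proof.* Suppose otherwise. Normalize $\sigma$ to have total variation $1$, and let $\lambda>0$ be the essential supremum of $W$ with respect to $|\sigma|$. Define $c>0$ by $(2c)^\beta=1/2$. Fix integers $a,b\ge0$, and take one of the given fractions $\alpha=p/q$ with $q$ large.

For $1\le\nu\le e^{cq}$, the pair $(i,j)=(a+\nu p,\ b+\nu(q-p))$ has $q\le n<e^{2cq}-1$. Hence
$$|k-n\gamma|\le1+a+b+nq^{-\beta}\le\frac n{\log^\beta(n+1)},$$
so the corresponding moment vanishes.

Let $W_\alpha=x^\alpha y^{1-\alpha}$ and $\kappa=\min\{\alpha/\gamma,(1-\alpha)/(1-\gamma)\}$. Since $W_\alpha\le W^\kappa$, the holomorphic function
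$$f(z)=\lambda^{-\kappa z}\int x^ay^bW_\alpha^z\,d\sigma$$
is bounded by $1$ on $\operatorname{Re}z>0$. It vanishes at $z=\nu q$ for $1\le\nu\le e^{cq}$. Dividing by the Blaschke factors of these zeros gives, for $0<z<q$,
$$|f(z)|\le\prod_{\nu\le e^{cq}}\frac{\nu q-z}{\nu q+z}\le\exp\Big(-\frac{2z}q\sum_{\nu\le e^{cq}}\frac1\nu\Big)\le e^{-2cz}.$$
Let $q\to\infty$ with $z$ fixed. With $\lambda_1=\lambda e^{-2c}$, we obtain $|\int x^ay^bW^z\,d\sigma|\le\lambda_1^z$ for every $z>0$.

The Stieltjes transform of the image of $x^ay^b\sigma$ under $W$ therefore extends holomorphically to the exterior of the disc of radius $\lambda_1$. By Stieltjes inversion, this image vanishes on $(\lambda_1,\infty)$. Thus $\int_{\{W>\lambda_1\}}x^ay^b\,d\sigma=0$ for all $a,b$. By the Weierstrass theorem, $\sigma$ vanishes on $\{W>\lambda_1\}$. This contradicts the definition of $\lambda$. ∎

For narrow windows, the information from many convergents has to be added up. We need the following lemma, proved in the appendix.

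**Lemma 4.4.** *Let $\Theta\ge1$ and $0<\delta\le1/2$. Let $f$ be holomorphic on $|\theta|<8\Theta$, with $|f|\le1$ and $f(0)\ne0$. For $\theta\in[-\Theta,\Theta]$ with $f(\theta)\ne0$, put*
$$\omega(\theta)=\max_{|\theta'-\theta|\le2\delta}\log|f(\theta')/f(\theta)|,$$
*where $\theta'$ is complex. Then:*

1. *$\int_{-\Theta}^\Theta\omega(\theta)\,d\theta\le C\sqrt\delta\,\log(1/|f(0)|)$, with $C$ depending only on $\Theta$.*
2. *If $A\ge1$ and $|\theta'-\theta|\le\delta$, then $\max\{\log|f(\theta')|,-A\}\ge\log|f(\theta)|-6A\omega(\theta)$.*

**Proposition 4.5.** *Let $\gamma\in(0,1)$ be irrational and let $i_N=N\gamma+O(1)$ be integers. If a nonzero finite signed measure $\sigma$ on $(0,1)^2$ satisfies $\int x^{i_N}y^{N-i_N}\,d\sigma=0$ for all large $N$, then $\gamma$ is a Brjuno number.*

*Proof.* Put $\theta_N=i_N-N\gamma$ and $\Theta=1+\sup_N|\theta_N|$. For $z_1$ large, the function
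$$\Psi(z,\theta)=\int W^z(x/y)^\theta\,d\sigma$$
is bounded and holomorphic on $\{\operatorname{Re}z>z_1,\ |\theta|<8\Theta\}$. It vanishes at $(N,\theta_N)$ for large $N$. It is not identically zero, since otherwise analytic continuation would make all moments of $xy\,\sigma$ vanish.

As $\theta_N\ne0$ for $N\geq1$, we may divide $\Psi$ by a power of $\theta$ without losing these zeros. It stays bounded by Schwarz's lemma. After also dividing by a constant, we may assume that $|\Psi|\le1$ and that $\Psi(z_0,0)\ne0$ for some real $z_0>z_1+1$.

Put $z(\zeta)=z_0+2\zeta/(1-\zeta)$ for $|\zeta|<1$. The point $\zeta_N$ with $z(\zeta_N)=N$ satisfies $1-\zeta_N\sim2/N$. Let $\langle\cdot\rangle_\rho$ denote the mean over the circle $|\zeta|=1-1/\rho$, and define
$$h_\rho(\theta)=\langle\log|\Psi(z(\zeta),\theta)|\rangle_\rho,\qquad\mathcal H(\rho)=\int_{-\Theta}^\Theta h_\rho(\theta)\,d\theta.$$
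By subharmonicity, $h_\rho(\theta)$ is nondecreasing in $\rho$ and lies between $\log|\Psi(z_0,\theta)|$ and $0$. Hence $\mathcal H$ is nondecreasing and bounded.

Choose a compact set $\mathcal K\subseteq[-\Theta,\Theta]$ that omits measure at most $1/32$ and contains no zero of $\Psi(z_0,\cdot)$. For some $B\ge1$, we have $|\Psi(z_0,\cdot)|\ge e^{-B}$ on a complex neighbourhood of $\mathcal K$.

Let $p/q$ be a convergent with $q$ large whose next denominator satisfies $q'\ge q^{16}$. Put
$$\rho=q^{1/4},\qquad\rho'=(q')^{1/4},\qquad\delta=2/q,\qquad\eta=p/q-\gamma.$$
Fix $\theta\in\mathcal K$, let $l=[q\theta]$, and consider
$$f_l(\zeta)=\Psi\big(z(\zeta),\ l/q+\eta z(\zeta)\big),\qquad|\zeta|\le1-1/\rho'.$$
Here $|\eta z(\zeta)|\le(z_0+2\rho')/(qq')\le1/q$. So the second argument stays within $\delta$ of $\theta$, and in particular $|f_l(0)|\ge e^{-B}$.

Let $s_l$ be the sum of $1/N$ over those $N\in[q,(q')^{1/8}]$ with $qi_N-pN=l$. For each such $N$ we have $\theta_N=l/q+\eta N$, so $f_l(\zeta_N)=0$. Also $\zeta_N\ge1-1/(2\rho)$, and
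$$\log\frac{1-1/\rho'}{\zeta_N}\ge1-\zeta_N-\frac1{\rho'}\ge\frac1N.$$
Jensen's formula therefore gives
$$s_l\le\langle\log|f_l|\rangle_{\rho'}-\langle\log|f_l|\rangle_{2\rho}.\tag{4.1}$$

Let $\omega(\zeta,\theta)$ be the quantity in Lemma 4.4 for the function $\Psi(z(\zeta),\cdot)$. By its definition,
$$\langle\log|f_l|\rangle_{\rho'}\le h_{\rho'}(\theta)+\langle\omega\rangle_{\rho'}.\tag{4.2}$$
Next, let $u$ be the Poisson integral of $\log|f_l|$ from the circle $|\zeta|=1-1/(2\rho)$. Then $\log|f_l|\le u\le0$ and $u(0)\ge-B$. Harnack's inequality gives $u\ge-4B\rho$ on $|\zeta|=1-1/\rho$. By Lemma 4.4(2) with $A=4B\rho$,
$$\langle\log|f_l|\rangle_{2\rho}=\langle u\rangle_\rho\ge h_\rho(\theta)-24B\rho\,\langle\omega\rangle_\rho.\tag{4.3}$$

By Lemma 4.4(1) and Fubini's theorem, each of the two means of $\omega$ has integral over $\theta$ at most $C\sqrt\delta\log(1/|\Psi(z_0,0)|)$. Combining (4.1)–(4.3) and integrating, we obtain
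$$\int_{\mathcal K}s_{[q\theta]}\,d\theta\le\mathcal H(\rho')-\mathcal H(\rho)+Cq^{-1/4}.\tag{4.4}$$

On the other hand,
$$\int_{-\Theta}^\Theta s_{[q\theta]}\,d\theta=\frac1q\sum_{q\le N\le(q')^{1/8}}\frac1N\ge\frac{\log q'}{16q}.$$
Each $s_l$ involves only one residue class modulo $q$, so $s_l\le(\log q')/q$. The left side of (4.4) is thus at least $(\log q')/(32q)$.

The right side of (4.4) is summable over the convergents, because $\mathcal H$ is monotone and bounded. The convergents with $q'<q^{16}$ contribute at most $16\sum_s(\log q_s)/q_s<\infty$ to the Brjuno series. Hence that series converges. ∎

At a rational level in $(0,1)$, we must use the fact that the measure comes from a profile.

**Proposition 4.6.** *Let $\gamma\in[0,1]$ be rational and let $k_n=n\gamma+O(1)$. If $\pi_{k_n,n}=1/2$ for all large $n$, then $g=0$.*

*Proof.* The point $(t,r)$ in the proof of Lemma 2.2 tends to $(\gamma,0)$ in probability. If $g(\gamma)\ne0$, then $\pi_{k_n,n}$ tends to $0$ or $1$. Hence $g(\gamma)=0$.

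Split $\Omega$ into $\Omega_-$ and $\Omega_+$ according as $t<\gamma$ or $t>\gamma$. Above a component $(a,b)$ of $\{g\ne0\}$, the Lipschitz condition gives $t\pm r\in(a,b)$. So $W=w(t+r)w(t-r)$ lies strictly between $w(a)^2$ and $w(b)^2$. As $w$ is strictly monotone on each side of $\gamma$, the sign of $g$ is a function of $W$ on each of $\Omega_-$ and $\Omega_+$.

Write $\gamma=p/q$ in lowest terms. Along the given ranks, $l=qi-pN$ takes finitely many values, and $x^iy^j=W^N(x/y)^{l/q}$. Choose $N_1$ so that $W^{N_1}(x/y)^{l/q}$ is bounded for all these values. In each residue class of $N$ modulo $q$, some value $l$ occurs on a set with $\sum1/N=\infty$.

For such an $l$, Müntz's theorem shows that the image under $W$ of the measure
$$\operatorname{sgn}(g)\,W^{N_1}(x/y)^{l/q}\,1_\Omega\,dt\,dr$$
vanishes. There is no cancellation within the image of $\Omega_-$ or within that of $\Omega_+$. Comparing their total variations gives
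$$\int_{\Omega_-}W^{N_1}(x/y)^{l/q}\,dt\,dr=\int_{\Omega_+}W^{N_1}(x/y)^{l/q}\,dt\,dr.\tag{4.5}$$

If $\gamma\in\{0,1\}$, one of these two open sets is empty, and hence so is the other. Otherwise $q\ge2$. Since $l\equiv-pN\pmod q$, equation (4.5) then holds for two different values of $l$. But $x/y<\gamma^2/(1-\gamma)^2$ on $\Omega_-$, and the reverse strict inequality holds on $\Omega_+$. The two equations are therefore incompatible unless $\Omega$ is empty. ∎

*Proof of Theorem 4.1.* If $\beta<\mu(\gamma)$ or $\beta\le2$, the approximation hypothesis of Proposition 4.3 holds. Applying it to $\sigma_g$ gives rigidity.

Now let $\beta>4$ and $\mu(\gamma)<\mu'<\beta$. Condition (C1) is clear, and $|i-N\gamma|\le C2^mm^{-\beta}$ on $\mathcal S_m$. Choose the convergent $p/q$ with $q\le m^{\beta/2}<q'$, where $q'$ is the next denominator. By (1.1),
$$|qi-pN|\le Cq2^mm^{-\beta}+2^m/q'\le C2^mm^{-\beta/2}=:L_m.$$

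If two members of $\mathcal S_m$ differ by $\nu(p,q-p)$, their values of $N$ differ by $|\nu|q$, and their values of $i-N\gamma$ differ by at least $|\nu|/(2q')$. Moreover, $q'\le q^{\mu'-1}$ for large $m$, by (1.1) and the definition of $\mu(\gamma)$. Hence
$$|\nu|\le C2^m\min\{q^{-1},\,q^{\mu'-1}m^{-\beta}\}\le C2^mm^{-\beta/\mu'}=:D_m.$$
With $\ell_m=m^{-\beta/2}$, we obtain
$$\epsilon_m\le C\big(m^{1-\beta/2}+m^{-\beta/\mu'}\big)\log m.$$
This is summable, and Theorem 3.1 applies. ∎

*Proof of Theorem 4.2.* If $\gamma$ is not a Brjuno number, rigidity follows from Lemma 2.2 and Propositions 4.5 and 4.6.

Let $\gamma$ be a Brjuno number and put $\kappa=(1-\alpha)/2$. Choose the convergent $p/q$ with $q\le2^{\kappa m}<q'$. On $\mathcal S_m$,
$$|qi-pN|\le Cq2^{\alpha m}+2^m/q'\le C2^{(1-\kappa)m}=:L_m.$$
Take $D_m=2^m/q$ and $\ell_m=1/q$. Then
$$\epsilon_m\le2/q+C2^{-\kappa m}m\log m.$$
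The denominator $q_s$ is used for at most $C\log q_{s+1}$ values of $m$. So the Brjuno condition gives (C3), and Theorem 3.1 applies. ∎

**Remark 4.7.** Propositions 4.3 and 4.5 also apply to $\sigma_{g_1}-\sigma_{g_2}$. Thus, in the rigid cases of Theorems 4.1 and 4.2 with $\gamma$ irrational, the probabilities on the window determine the whole P–P plot.

## 5. Applications

### Arbitrary patterns of precedence

Taking $\pi^*_{k,n}\in\{1/2-\delta2^{-n},\ 1/2,\ 1/2+\delta2^{-n}\}$ in Definition 2.1 gives the following.

**Corollary 5.1.** *Assign one of the relations $<,=,>$ to each pair of a free window. For every continuous $F_X$, there is a continuous $F_Y$ such that each $\pi_{k,n}$ on the window stands in the assigned relation to $1/2$.*

For example, at the ranks $k_n=1+[(n-1)/\sqrt2]$, one population can strictly precede the other exactly when $n$ is prime, and be tied with it for all other $n$.

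### Departure-based asymptotic stochastic order

For distinct cdfs with finite second moments, put $h=F_X^{-1}-F_Y^{-1}$. The measure of departure of del Barrio et al. (2018) is $\varepsilon_{\mathcal W_2}(F_X,F_Y)=\int_0^1h_+^2\big/\int_0^1h^2$. For order statistics, a change of variable gives
$$\varepsilon_{k,n}:=\varepsilon_{\mathcal W_2}(F_{X_{k:n}},F_{Y_{k:n}})=\frac{\int_0^1h_+^2\,b_{ij}}{\int_0^1h^2\,b_{ij}},\qquad b_{ij}(u)=u^i(1-u)^j.$$
Ghosh and Nanda (2021) write $X_{k_n:n}\le_{\text{d-ast}}Y_{k_n:n}$ when $\varepsilon_{k_n,n}\to0$.

This measure cannot equal $1/2$ at one rank for every $n$. Otherwise $h|h|$ would be orthogonal to a polynomial of each degree and would vanish, as in Pollak's theorem. In fact, the measure can indicate dominance on a whole window of exact ties.

**Theorem 5.2.** *Let $\mathcal R$ satisfy (C1)–(C3). There are continuous, strictly increasing cdfs $F_X\ne F_Y$ with finite second moments such that $\pi_{k,n}=1/2$ on $\mathcal R$, while $\varepsilon_{k,n}\to0$ as $n\to\infty$ in $\mathcal R$.*

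*Proof.* Take $g$ and $\phi$ from Theorem 3.1 with $\pi^*_{k,n}=1/2$. The function $\phi$ maps each component of $\{g\ne0\}$ onto itself, and $\phi(u)>u$ exactly on the components where $g<0$. For $0<u<u'<\gamma$, the function $b_{ij}$ is eventually increasing on $(0,u']$, and $b_{ij}(u)/b_{ij}(u')\to0$ along $\mathcal R$.

Every component $O=(a,b)$ of $\{g<0\}$ has a component of $\{g>0\}$ to its right. Indeed, $E_{ij}=b_{ij}(t+r)b_{ij}(t-r)$. If $g\le0$ on $(a,1)$, then for some $a'\in(a,b)$ and $c>0$ we would have
$$J_{ij}(g)\le b_{ij}(a)^2-c\,b_{ij}(a')^2<0$$
for large $n$, contradicting the ties. The ties also rule out $g\ge0$, so components of both signs exist.

Let $\Phi$ be the standard normal cdf and let $h_0=\Phi^{-1}-\Phi^{-1}\circ\phi^{-1}$. By the preceding paragraph,
$$\rho_O(k,n)=\int_Oh_0^2\,b_{ij}\Big/\int_{\{g>0\}}h_0^2\,b_{ij}$$
tends to $0$ along $\mathcal R$, and is therefore bounded. Choose $c_O\in(0,1]$ with $\sum_Oc_O^2\sup\rho_O<\infty$.

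Define $F_X^{-1}$ as an antiderivative of the function that equals $c_O(\Phi^{-1})'$ on each $O$ and $(\Phi^{-1})'$ elsewhere. It is continuous and strictly increasing, and it differs from $\Phi^{-1}$ by a bounded function. Put $F_Y=\phi(F_X)$. Both cdfs have the required regularity, and the profile is $g$, so the ties hold.

Finally, $h=c_Oh_0>0$ on each $O$, and $h=h_0<0$ on $\{g>0\}$. Hence $\varepsilon_{k,n}\le\sum_Oc_O^2\rho_O(k,n)$, which tends to $0$ by dominated convergence. ∎

## 6. Appendix

*Proof of Lemma 3.3.* We may assume that $D$ is a positive integer. Put $d=2D$. The function $Z^Df(\log Z)$ is a polynomial of degree at most $d$, bounded by $2^D\max_{[0,\lambda]}|f|$ on $[1,1+\lambda]$. Interpolate it at the nodes $1+a\lambda/d$, $0\le a\le d$. The absolute values of the coefficients of the $a$th Lagrange basis polynomial sum to at most $3^d(d/\lambda)^d/(a!(d-a)!)$. Summing over $a$ gives
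$$\frac{(6d/\lambda)^d}{d!}\le\left(\frac{6e}\lambda\right)^d.$$
The result follows because $6e\sqrt2<25$. ∎

*Proof of Lemma 4.4.* Put $M=\log(1/|f(0)|)$. By Jensen's formula, $f$ has at most $M/\log2$ zeros in $|\theta|<4\Theta$. Divide $f$ by the corresponding Blaschke factors of the disc $|\theta|<8\Theta$, obtaining $f_1$. The function $-\log|f_1|$ is nonnegative and harmonic on $|\theta|<4\Theta$, and is at most $M$ at the origin. Its gradient is therefore at most $CM$ on $|\theta|\le2\Theta$, so it contributes at most $CM\delta$ to $\omega(\theta)$.

A Blaschke factor with zero $a$ contributes at most
$$\log\left(1+\frac{2\delta}{|\theta-a|}\right)+C\delta\le\sqrt{\frac{2\delta}{|\theta-a|}}+C\delta.$$
Integrating over $[-\Theta,\Theta]$ and summing over the zeros proves (1).

For (2), write $\omega=\omega(\theta)$. If $\omega\ge1/6$, the right side is at most $-A$, and there is nothing to prove. Otherwise, apply the Schwarz–Pick lemma to $f/(e^\omega f(\theta))$ on the disc of radius $2\delta$ about $\theta$. For $|\theta'-\theta|\le\delta$, it gives
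$$\left|\frac{f(\theta')}{f(\theta)}\right|\ge\frac{2e^{-\omega}-1}{2-e^{-\omega}}\ge1-3\omega\ge e^{-6\omega}.$$
Since $A\ge1$, this proves (2). ∎
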